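# MINIMAX SAMPLE COMPLEXITY FOR LYAPUNOV-BASED CONTROL WITH UNRESTRICTED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller learned from expert logs must satisfy its Lyapunov certificate at states that the logs may never contain. Koochakzadeh & Makin (2026) bound the resulting risk under encounter coverage $\nu$. Their lower bound concerns one synthesis rule and one record per episode, and it leaves several terms unmatched. We determine the minimax risk without these restrictions. For $N$ episodes, confidence $1-\delta$ and comparator loss $\ell$, it is

$$\Theta\left(\min\left\{1,\ \frac{\ell}{\nu}+\frac{\mathfrak d+\log(1/\delta)}{\nu N}\right\}\right).$$

Here $\mathfrak d=\min\{p,\Lambda^2\}+\log K$ for $K$ certificates and affine predictors with $p\le\infty$ coefficients and normalized radius $\Lambda$. For nonlinear classes with $q$ parameters and sensitivity $B$, it is $\mathfrak d=q\log(2+B)$. The upper bound has no zero-slack condition, no $\log N$ factor and no dependence on the number of records. The lower bound holds with complete expert trajectories, against all randomized history-dependent controllers. Separately, a realizable drift class, finely sampled logs and a known reset law give the optimal rate $(p+\log(1/\delta))/N$ with no coverage assumption.

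## 1 INTRODUCTION

Replacing an expert by a learned controller changes the trajectories on which a certificate has to decrease. Koochakzadeh & Makin (2026), abbreviated KM, handle this change with an observable warning. They fit a certificate and a drift predictor, obtain feedback from a control-Lyapunov quadratic program (QP), and divide a bound on the logged warning loss by a coverage coefficient $\nu$. At zero training slack, their risk bound is $O((p+\log(K/\delta))/(\nu N))$.

Their analysis leaves open whether this cost belongs to the problem or to the method. Their hard family is stabilized by a fixed feedback outside the QP architecture, and it logs only a terminal record. The terms $\log K$ and $\log(1/\delta)$ are not matched by their minimax theorem.

We sharpen the upper bound and prove that no learner can improve the result by more than a constant factor. The obstruction is a plant that must be steered before it reveals which routes are safe. Each cell of initial states shares one safe route, which only rare episodes identify. The expert takes other safe routes that vary unpredictably with the initial state. Copying the expert and adapting online therefore both fail.

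**Table 1:** Order of $\nu N$ times the risk, before truncation at risk one.

| | KM | This paper |
|---|---|---|
| Affine upper bound | $p+\log(K/\delta)$, at zero slack | $N\ell+\min\{p,\Lambda^2\}+\log(K/\delta)$ |
| Parametric upper bound | $N\ell+q\log(1+B\sqrt N)+\log(1/\delta)$ | $N\ell+q\log(2+B)+\log(1/\delta)$ |
| Minimax lower bound | $p$, in expectation | every term of both upper bounds |
| Controllers in the lower bound | QP of an in-class pair | all causal controllers |
| Data in the lower bound | terminal records | complete trajectories |

## 2 RELATED WORK

**Certificates from trajectories.** Boffi et al. (2021) prove fast rates for certificates of a fixed flow. The framework and the transfer inequality used here are due to KM, as is the use of rare informative episodes in a lower bound. Their Proposition 17 hides drift changes away from complete expert trajectories. It shows that their architecture can fail without coverage, and it does not give a rate under coverage.

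**Imitation and deployment shift.** Rajaraman et al. (2020) obtain imitation lower bounds from random expert actions at unvisited states and an absorbing failure state. Our private routes adapt that idea. Simchowitz et al. (2025) prove lower bounds for imitation with continuous actions. Our construction must also supply a low-loss pair and satisfy encounter coverage for an entire class. The coverage-free learner applies the pessimism principle of Chang et al. (2021) and Uehara & Sun (2022).

**Statistical tools.** Convex scenario bounds, with and without discarded constraints, are developed by Campi & Garatti (2008; 2011) and Calafiore (2026). Lemma 2 is a version of the stable compression bound of Bousquet et al. (2020). We use random subsets as in Clarkson & Shor (1989), and validation of subset fits as in Hopkins et al. (2022).

Gradient methods give log-free rates for smooth convex losses (Srebro et al., 2010), but the clipped warning loss is nonconvex. We handle it by undoing blocks of updates, a real-valued variant of the conversion strategies of Cesa-Bianchi et al. (1996). Diakonikolas et al. (2019) study related constant-factor guarantees for halfspaces with a margin.

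**Contributions.** We prove (i) sharper computable reports for affine, kernel-predictor and parametric classes (Theorem 1); (ii) a lower bound matching all their terms for unrestricted learners (Theorem 2); and (iii) the optimal coverage-free rate for realizable drift classes with fine logs and known resets (Theorem 3).

## 3 LEARNING FRAMEWORK

**Data and objective.** We adopt the model of KM. The plant is $\dot x=f_\star(x)+g(x)u$ on the open ball $\Omega=B_R\subset\mathbb R^n$, with $g$ known and $f_\star$ unknown. Put $r=\|x\|$. Inputs belong to $\mathcal U(x)=\{u:|u_j|\le\min(U_j,C_jr)\}$. An expert $u_E$ has closed-loop field $F_E=f_\star+gu_E$.

An episode $E$ starts at $\xi\sim D$ and keeps finitely many exact records $(x_j,u_j,\dot x_j)$, chosen by a fixed rule. The learner sees $N$ independent episodes. For a certificate $V$, a controller $\pi$, a rate $\lambda>0$ and a horizon $T$, define

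$$\operatorname{err}(V,\pi)=\mathbb P\{x(\cdot)\text{ leaves }\Omega\text{, or }e^{\lambda t}V(x(t))\text{ fails to be nonincreasing, on }[0,T]\}.$$

The probability is over $x(0)\sim D$ and any randomness in $\pi$. For the QP feedback below, this equals the risk of KM.

**Assumption 1 (Dynamics).** The support of $D$ lies in $\Omega$. The maps $f_\star,F_E,g$ are Lipschitz, $f_\star(0)=F_E(0)=0$, and $u_E(x)\in\mathcal U(x)$.

**Assumption 2 (Classes).** A class $\mathcal H\subseteq\mathcal V\times\mathcal F$ is fixed in advance. With uniform constants, each $V\in\mathcal V$ has a Lipschitz Hessian and satisfies $\alpha r^2\le V\le\bar\alpha r^2$, where $\alpha>0$. Each $F\in\mathcal F$ vanishes at zero and has a bounded Lipschitz derivative, again uniformly.

**Feedback synthesis.** For $h=(V,F)$, put $\pi_h(0)=0$. Elsewhere, $\pi_h(x)$ is the optimal input of the soft QP (cf. Ames et al., 2014)

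$$\min_{u\in\mathcal U(x),\,t\ge0}\ \frac{\|u\|^2}{2r^2}+\frac{\rho t^2}{2}\quad\text{subject to}\quad\frac{\nabla V^\top(F+gu)+\lambda V}{r^2}+m\le t.\tag{1}$$

Write $\operatorname{err}(h)=\operatorname{err}(V,\pi_h)$ and $C=\|(C_j)_j\|$.

**Assumption 3 (Deployment).** The design satisfies $C/\sqrt\rho<m$. Trajectories of $u_E$ and of every $\pi_h$, $h\in\mathcal H$, from the support of $D$ stay in $\Omega$ through time $T$.

**Warnings and coverage.** Define the following scores, all set to zero at the origin:

$$q_E=\frac{\nabla V^\top F_E+\lambda V}{r^2},\qquad d_h=\frac{\nabla V^\top(f_\star-F)}{r^2},\qquad s_h=[q_E+m]_++[d_h]_+.$$

Each is computable at a record. Fix $0\le a<b<\theta:=m-C^2/(4\rho m)$, and let $\psi_{a,b}(s)=\min\{1,[s-a]_+/(b-a)\}^2$. The episode loss is $H_h(E)=\max_j\psi_{a,b}(s_h(x_j))$, with $\max\varnothing=0$. Its mean is $L_h$.

**Assumption 4 (Coverage).** For a given $\nu\in(0,1]$ and every $h\in\mathcal H$, the trajectory of $\pi_h$ satisfies $\mathbb E\sup_{t\le T}\psi_{b,\theta}(s_h(x(t)))\le L_h/\nu$.

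**Assumption 5 (Expert witness).** Some $V_\star\in\mathcal V$ has $q_E\le-m$ at all nonzero records, almost surely.

We use one result of KM, their Theorem 1. Under Assumptions 1–4,

$$\operatorname{err}(h)\le L_h/\nu\qquad\text{for every }h\in\mathcal H.\tag{2}$$

**Class complexity.** We consider two kinds of classes.

- An *affine class* has at most $K$ certificates and predictors $F_W$ affine in $W$. The coefficient $W$ ranges over the radius-$R_F$ ball of a Hilbert space of dimension $p\le\infty$. A known $\Lambda>0$ is such that $W\mapsto d_{(V,F_W)}(x)$ is $(b-a)\Lambda/R_F$-Lipschitz for every certificate and every recordable state. Set $\mathfrak d=\min\{p,\Lambda^2\}+\log K$.
- A *parametric class* is $\{h_\vartheta:\vartheta\in\mathbb R^q,\ \|\vartheta\|\le R_H\}$, where $\sqrt{H_{h_\vartheta}(E)}$ is $A_H$-Lipschitz in $\vartheta$ for every possible episode. Set $B=2A_HR_H$ and $\mathfrak d=q\log(2+B)$.

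**Unrestricted learners.** Fix any $\kappa\ge2$. An unrestricted learner is a randomized procedure that knows $D$ and receives the complete state, input and derivative paths of all $N$ episodes. It may return any $V$ satisfying $\alpha'r^2\le V\le\kappa\alpha'r^2$ for some $\alpha'>0$.

It may also return any causal controller. This means that the input lies in $\mathcal U(x(t))$, is determined by a random seed and the current deployment's path up to time $t$, and gives a well-posed closed loop. All procedures are taken to be measurable.

## 4 GENERALIZATION GUARANTEES

Throughout, $0<\delta\le1/16$, and $c,c'$ denote positive universal constants that may change between occurrences. Put

$$\mathcal C=N\ell+\mathfrak d+\log(1/\delta),\qquad\epsilon_N=\min\{1,\mathcal C/(\nu N)\}.$$

**Theorem 1 (Optimal report).** *Let Assumptions 1–4 hold for an affine or parametric class containing a pair of loss at most $\ell$. There is a randomized learner, using neither $\ell$ nor $\nu$, that returns $\widehat h\in\mathcal H$ and a number $U$ such that $L_{\widehat h}\le U\le c\,\mathcal C/N$ with probability at least $1-\delta$. On that event,*

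$$\operatorname{err}(\widehat h)\le Q_N:=\min\{1,U/\nu\}\le c\,\epsilon_N.$$

The scenario report of KM becomes one as soon as the batch contains an episode on which every pair has a warning of at least $b$. Theorem 1 charges such episodes only their probability. It also replaces $p$ by $\min\{p,\Lambda^2\}$, so it covers kernel predictors with any number of records per episode. Appendices A and B give the learners and proofs.

**Sharpness for all controllers.** Every term remains necessary when the learner has more data and more freedom.

**Theorem 2 (Unrestricted minimax rate).** *For each $T>0$ and $\kappa\ge2$ there is a design $(\lambda,m,\rho,a,b)$ with the following property. Take any $N\ge1$, $n\ge4$, $\nu\in(0,1]$, $\ell\in[0,1]$ and $\delta\le1/16$. Take either affine parameters $p,K\ge1$, $\Lambda\ge16$, or parametric parameters $q\ge1$, $B\ge128$.*

*There is a finite family $\mathfrak P$ of smooth single-input plants and experts, sharing $g$, $D$ and a class $\mathcal H$ with these parameters. Each problem satisfies Assumptions 1–5 and has a pair of loss at most $\ell$. Every unrestricted learner satisfies*

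$$\max_{P\in\mathfrak P}\ \mathbb P_P\{\operatorname{err}(\widehat V,\widehat\pi)>c\,\epsilon_N\}>\delta.$$

*If $n\ge c'\log(\mathcal C/\nu)$, the Lipschitz constants of $f_\star,g,u_E,\nabla V,\nabla^2V$ can be bounded in terms of $T$ and $\kappa$ alone.*

Consequently, for $\epsilon\le c$ and $\ell\le c\nu\epsilon$, the worst-case number of episodes needed for risk $\epsilon$ is

$$\Theta\left(\frac{\mathfrak d+\log(1/\delta)}{\nu\epsilon}\right).$$

The failures in Theorem 2 are physical. A failing trajectory never drops below three fifths of its initial norm, whereas the expert converges exponentially from every start in the support of $D$. Appendix C contains the construction.

As Assumption 5 permits, the expert's margin fails at some unlogged states. This is unavoidable when $K=1$. If the only certificate had margin $m$ throughout $\Omega$, minimizing $\nabla V^\top gu+m\|u\|^2/C^2$ over $\mathcal U(x)$ would give $\dot V\le-\lambda V$ without data, by comparison with $u_E$.

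**When coverage can be removed.** For $\ell=0$, the comparator in Theorem 2 has no harmful directional error on the logs, but it differs from $f_\star$. The hard family of KM is realizable. The next theorem shows that, under a fixed regularity bound and known resets, realizability and fine logs together eliminate the factor $1/\nu$.

**Theorem 3 (Coverage-free rate).** *Let Assumptions 1, 2 and 5 hold, and let $D$ be known. Let $f_\star$ belong to a known set $\mathcal G$ of $L_0$-Lipschitz drifts vanishing at zero. Suppose that $F_E$ and $\nabla V_\star$ are $L_0$-Lipschitz, and that expert trajectories stay in $B_{R'}$ on $[0,T]$, where $R'<R$. There is $\varepsilon_0>0$, depending only on $L_0,T,\lambda,m,R'/R$, for which the following holds. Suppose that:*

1. *the recording times contain an $\varepsilon_0$-net of $[0,T]$; and*
2. *$\mathcal G$ lies in a $p$-dimensional affine space, or is covered by at most $e^p$ sets of diameter at most $\varepsilon_0$ in the norm $\sup_{x\ne0}\|f(x)\|/\|x\|$.*

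*Then a learner returns $\widehat V\in\mathcal V$, a static feedback $\widehat\pi$ and a report $Q_N$ such that $\operatorname{err}(\widehat V,\widehat\pi)\le Q_N$ on every batch. With probability at least $1-\delta$,*

$$Q_N\le\frac{2p+2\log(1/\delta)+1}{N}.$$

*Conversely, for the design of Theorem 2 and every integer $p\ge1$, there is a family satisfying these hypotheses on which every unrestricted learner has risk above $c\min\{1,(p+\log(1/\delta))/N\}$ with probability greater than $\delta$, for some member.*

Appendix D gives the proof.

## 5 DISCUSSION

Under encounter coverage, QP synthesis from a well-selected pair is minimax optimal up to a universal constant. Longer logs, imitation and online adaptation do not change the worst-case rate. Knowledge of the full drift class can change it, as Theorem 3 shows.

These results are statistical. The learners may take exponential time, and their constants are large. The parametric bound of KM has coefficient one on $\ell$ and can be numerically smaller; running both methods at level $\delta/2$ and keeping the smaller report retains both guarantees. We assume coverage for all of $\mathcal H$, and we do not treat infinite-dimensional certificate classes in Theorem 1. In Theorem 3, the resolution $\varepsilon_0$ can be exponentially small in $L_0T$.

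## A PROBABILITY BOUNDS

Both lemmas are standard, and we include their short proofs.

**Lemma 1 (Multiplicative concentration).** *Let $X_1,\dots,X_M\in[0,1]$ be adapted, with conditional means $m_t$. Then $\mathbb E\exp\sum_t(m_t/2-X_t)\le1$. Each of the inequalities*

$$\sum_tm_t\le2\sum_tX_t+2s,\qquad\sum_tX_t\le2\sum_tm_t+s$$

*holds with probability at least $1-e^{-s}$.*

*Proof.* On $[0,1]$, $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum(m_t/2-X_t)$ and $\exp\sum(X_t-2m_t)$ are supermartingales. Apply Markov's inequality. ∎

**Lemma 2 (Stable rules).** *Let $z_1,\dots,z_M$ be independent with law $P$. Let a rule assign a set $A_I$ to each sublist $(z_i)_{i\in I}$. Suppose that no $z_i$ lies in $A_{[M]}$. Suppose also that some sample-dependent $I_0$ with $|I_0|\le p$ satisfies $A_I=A_{[M]}$ for all $I\supseteq I_0$. Then $P(A_{[M]})\le2(p+s)/M$ with probability at least $1-e^{-s}$.*

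*Proof.* We may assume $\epsilon:=2(p+s)/M<1$. Draw a uniform subset $I\subseteq[M]$ independently. It contains $I_0$ with probability at least $2^{-p}$, so

$$2^{-p}\,\mathbb P\{P(A_{[M]})>\epsilon\}\le\mathbb P\{P(A_I)>\epsilon,\ z_i\notin A_I\ \forall i\notin I\}\le\mathbb E(1-\epsilon)^{M-|I|}.$$

The last quantity is $(1-\epsilon/2)^M\le e^{-p-s}$. ∎

## B PROOF OF THEOREM 1

By (2), it suffices to prove the claim about $U$. For $N=1$, return any pair and $U=1$. Otherwise set $s=\log(5/\delta)$, so that $1\le s\le2\log(1/\delta)$.

### B.1 Affine classes: generating candidates

Rescale $W$ so that its ball has radius $\Lambda$. Define

$$G_k(W;E)=\frac{[\max_js_{(V_k,F_W)}(x_j)-a]_+}{b-a}.$$

This is a maximum of finitely many affine functions of $W$, each with gradient norm at most one. The episode loss is $\min\{1,G_k\}^2$.

Let $M=\lfloor N/2\rfloor$. From $E_1,\dots,E_M$ we build a random generator of pairs. Each call draws $k$ uniformly from the library and then draws $W$ as follows.

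**Case $p\le\Lambda^2$.** Before any call, draw independent uniform numbers $\upsilon_1,\dots,\upsilon_M\in[0,1]$. Constraint $i$ is $G_k(W;E_i)\le\sqrt{\upsilon_i}$. A call draws a uniform subset of the constraints and returns the minimum-norm point of the ball satisfying them. It returns zero if there is no such point.

**Case $p>\Lambda^2$.** A call draws $M$ fair bits and starts at $W_1=0$. At step $t$, it computes $X_t=\min\{1,G_k(W_t;E_t)\}^2$ and the gradient $e_t$ of the first active affine piece. It lets $W_{t+1}$ be the projection of $W_t-\sqrt{X_t}\,e_t$ onto the ball.

Steps are grouped into consecutive blocks. A block ends as soon as its sum of $X_t$ reaches one. The next unread bit then decides whether to keep $W_{t+1}$ or reset it to the first iterate of that block. The call returns $W_t$ for a uniform $t\in[M]$.

**Lemma 3 (Mass of good candidates).** *Let $\Xi=\min\{p,\Lambda^2\}+M\ell+s$. With probability at least $1-2e^{-s}$ over the construction of the generator, a call returns a pair of population loss at most $68\Xi/M$ with probability at least $e^{-7\Xi}/K$.*

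*Proof.* Fix a comparator $(V_k,F_{W_c})$ of loss at most $\ell$. Write $L(W)=L_{(V_k,F_W)}$. A call chooses this $k$ with probability at least $1/K$.

*First case.* A fresh constraint $(E,\upsilon)$ is violated by $W$ with probability exactly $\mathbb E\min\{1,G_k\}^2=L(W)$. Let $O$ index the sampled constraints violated by $W_c$. By Lemma 1, $|O|\le2M\ell+s$ except with probability $e^{-s}$. Let $W_\circ$ be the minimum-norm solution of the constraints outside $O$.

Some $I_0\subseteq[M]\setminus O$ with $|I_0|\le p$ has the same solution. If $W_\circ=0$, take $I_0=\varnothing$. Otherwise apply Helly's theorem to these constraint sets and the open ball $\{\|W\|<\|W_\circ\|\}$. Some at most $p+1$ of them have empty intersection. The open ball must be among them, since the others all contain $W_\circ$. This gives $I_0$. By uniqueness, every index set between $I_0$ and $[M]\setminus O$ has solution $W_\circ$.

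Apply Lemma 2, taking $A_I$ to be the set of constraints satisfied by $W_c$ and violated by the solution for $I\setminus O$. Except with probability $e^{-s}$,

$$L(W_\circ)\le\ell+2(p+s)/M\le2\Xi/M.$$

A uniform subset contains $I_0$ and avoids $O$ with probability at least $2^{-p-|O|}\ge e^{-2\Xi}$. This proves the first case.

*Second case.* Let $Y_t$ be the comparator's loss on $E_t$. Consider the run that resets a completed block exactly when the block contains a step with $Y_t=1$.

If $Y_t<1$, then $G_k(W_c;E_t)=\sqrt{Y_t}$, and convexity gives $\langle e_t,W_t-W_c\rangle\ge\sqrt{X_t}-\sqrt{Y_t}$. Before any reset, therefore,

$$\|W_{t+1}-W_c\|^2-\|W_t-W_c\|^2\le-X_t+2\sqrt{X_tY_t}\le-X_t/2+2Y_t.$$

These inequalities telescope over the kept blocks, because reset blocks leave the iterate unchanged. Thus $\sum_{\rm kept}X_t\le2\Lambda^2+4\sum_{\rm kept}Y_t$. Each reset block has $\sum X_t<2\le2\sum Y_t$, and an unfinished block has $\sum X_t<1$. By Lemma 1, except with probability $e^{-s}$,

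$$\sum_{t\le M}X_t\le2\Lambda^2+4\sum_{t\le M}Y_t+1\le8\Xi.\tag{3}$$

This run then completes at most $8\Xi$ blocks. Hence at least a fraction $2^{-8\Xi}$ of all bit strings produce it.

The run depends on the sample, so we average over strings. For each fixed string, $W_t$ depends only on earlier episodes. Lemma 1, Fubini's theorem and Markov's inequality give, except with probability $e^{-s}$,

$$\mathbb E_{\rm bits}\exp\sum_t\big(L(W_t)/2-X_t\big)\le e^s.$$

Restrict this average to the strings producing our run. With (3), this yields

$$\sum_tL(W_t)\le2(8\Xi+8\Xi\log2+s)\le34\Xi.$$

At least half of its iterates have loss at most $68\Xi/M$. A call returns one of them with probability at least $2^{-8\Xi-1}/K\ge e^{-7\Xi}/K$. ∎

### B.2 Affine classes: selection

Make independent calls $h_1,h_2,\dots$. Let $\widehat H_i$ be the average loss of $h_i$ on $E_{M+1},\dots,E_{2M}$, and put

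$$U_i=2\widehat H_i+\frac{2[s+\log(i(i+1))]}{M}.$$

Return a pair minimizing $U_i$, and let $U$ be the minimum. The penalty diverges, so finitely many calls suffice. By Lemma 1 and $\sum_i1/(i(i+1))=1$, all inequalities $L_{h_i}\le U_i$ hold except with probability $e^{-s}$.

On the event of Lemma 3, let $i_\circ$ be the first index with loss at most $68\Xi/M$. Except with probability $e^{-s}$, we have $i_\circ\le\lceil sKe^{7\Xi}\rceil$, and hence $i_\circ+1\le Ke^{9\Xi}$. This candidate is independent of the validation episodes. Lemma 1 therefore gives $\widehat H_{i_\circ}\le137\Xi/M$, except with probability $e^{-s}$.

The total failure probability is at most $5e^{-s}=\delta$. Otherwise, since $M\ge N/3$,

$$U\le U_{i_\circ}\le(312\Xi+4\log K)/M\le c\,\mathcal C/N.$$

### B.3 Parametric classes

Write $r_h=\sqrt{H_h}$. Let $P$ and $\widehat P$ be the episode law and the empirical law, and put $\widehat H_h=\widehat PH_h$.

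For $j\ge1$, a volume bound gives a $2^{-j-2}$-net of $\{r_h\}$ in the supremum norm with at most $(1+2^{j+2}B)^q$ elements. If $r'$ is the net point for $r_h$, then

$$\{r_h>2^{-j}\}\subseteq\{r'>3\cdot2^{-j-2}\}\subseteq\{r_h>2^{-j-1}\}.$$

Apply Lemma 1 to the middle events, with a union bound over net points and $j$. With probability at least $1-e^{-s}$, all $h$ and $j$ satisfy

$$P\{r_h>2^{-j}\}\le2\widehat P\{r_h>2^{-j-1}\}+\frac{2[q\log(1+2^{j+2}B)+j+s]}{N}.$$

For $y\in[0,1]$,

$$y^2\le4\sum_{j\ge1}4^{-j}\mathbf 1\{y>2^{-j}\},\qquad\sum_{j\ge1}4^{-j}\mathbf 1\{y>2^{-j-1}\}\le\frac{16}{3}y^2.$$

Summation gives, for all $h$,

$$L_h\le U_h:=43\widehat H_h+\frac8N\sum_{j\ge1}4^{-j}\big[q\log(1+2^{j+2}B)+j+s\big].$$

The last term is at most $c(\mathfrak d+s)/N$. Choose $\widehat h$ within $1/N$ of the smallest empirical loss. Lemma 1 applied to the comparator gives $\widehat H_{\widehat h}\le2\ell+(s+1)/N$, except with probability $e^{-s}$. Taking $U=U_{\widehat h}$ completes the proof. ∎

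## C PROOF OF THEOREM 2

### C.1 The family

**Normalization.** We use horizon $T_0=\log(3\kappa)$ and

$$\lambda=m=1,\quad\rho=4,\quad a=\tfrac14,\quad b=\tfrac12,\quad\Omega=B_6,\quad\mathcal U(x)=[-r,r].$$

Thus $C=1$ and $\theta=15/16$. For general $T$, multiply $f_\star,F,g,\lambda,m,a,b$ by $T_0/T$, and multiply $\rho$ by $(T/T_0)^2$. This rescales time while preserving the QP feedback, losses, coverage, $\Lambda$ and $B$.

**Cells and labels.** We will choose integers $J\ge d_0\ge1$ and $M\ge1$, and masses $\mu_0,\dots,\mu_J\ge0$ with sum $\mu\le1$. Each *cell* $j\in\{0,\dots,J\}$ contains $M$ *informative* labels and $M$ *plain* labels. Label $i$ has cell $j(i)$. Put $\iota_i=1$ if it is informative and $\iota_i=0$ otherwise.

Write $x=(y,y',z)\in\mathbb R^2\times\mathbb R^{n-3}\times\mathbb R$. Let $\varphi$ be the polar angle of $y$, and let $x^\perp=(-y_2,y_1,0,0)$.

Assign to the labels points $c_i\in\mathbb R^{n-3}$ of norm at most $1/2$, at mutual distances at least $2\varepsilon$, for some $0<\varepsilon\le1/8$. Fix a smooth radial bump $\eta$ with values in $[0,1]$, compact support in the open unit ball, and $\eta(0)=1$. For $x\ne0$, set

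$$\eta_i(x)=\eta\left(\frac{(y',z)/r-(c_i,0)}{\varepsilon}\right).$$

These functions have disjoint supports, on which $y\ne0$ and $|z|\le r/8$. We have $\eta_i=1$ on the cone $\mathcal S_i=\{x\ne0:y'=rc_i,\ z=0\}$.

Let $\xi_i\in\mathcal S_i$ have radius $5$ and angle $0$. The law $D$ gives $\xi_i$ mass $\nu\mu_{j(i)}/M$ if $i$ is informative, and $(1-\nu)\mu_{j(i)}/M$ if it is plain. The remaining mass is at the origin.

**Radial profiles.** Fix smooth functions of $r$ with compact supports in the stated intervals:

- $\chi\in[0,1]$, supported in $(4,5)$ and equal to one on $[17/4,19/4]$;
- $\omega\in[0,1]$, supported in $(2,4)$, with $\omega(3)=1$;
- $\zeta\in[-1,1]$, supported in $(1,2)$, with $\zeta(r_\pm)=\pm1$ at two radii $r_\pm$.

Also fix a smooth $\bar\chi\in[0,1]$ that vanishes for $r\le1/2$ and equals one for $r\ge1$.

**Gates.** Put

$$\varphi_0=\tfrac14\log\tfrac{19}{17},\qquad\varphi_\tau=-\int_4^5\frac{\tau\chi(r)}{6-\tau\chi(r)}\frac{dr}{r}\quad(\tau=1,2).$$

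Then $-1/8<\varphi_2<\varphi_1<0<\varphi_0<1/8$. Choose four smooth $[0,1]$-valued functions $\Gamma_{-1},\Gamma_{+1},\Gamma'_1,\Gamma'_2$ on the circle, with disjoint supports. They equal one on $\{0\}$, $[\varphi_0,1/8]$, $\{\varphi_1\}$ and $\{\varphi_2\}$, respectively. Put $\Gamma_0=0$.

**Plants and experts.** A problem is specified by signs $\sigma_1,\dots,\sigma_J\in\{\pm1\}$ and a value $\tau_i\in\{1,2\}$ for each label. Set $\sigma_0=0$, $Z_0=\zeta^2$, and $Z_j=\sigma_j\zeta$ for $j\ge1$. Define

$$\Upsilon=\omega\sum_i\eta_i\big[1-\Gamma_{\sigma_{j(i)}}(\varphi)-\Gamma'_{\tau_i}(\varphi)\big]\in[0,1],$$

$$f_\star=\Big(-3+3\Upsilon+\tfrac12\sum_i\iota_i\eta_iZ_{j(i)}\Big)x,\qquad g=\frac{\chi}{r}(x^\perp-x),\qquad u_E=-\frac r2\sum_i\tau_i\eta_i.$$

All three maps are zero at the origin. The plant is smooth, and $u_E$ is admissible and Lipschitz. The logging rule keeps the records at radii $r_\pm$. Any finite set of further records may be added.

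**Certificates and predictors.** Let $e_n$ be the unit vector in the $z$ direction, and set

$$V_\beta=r^2+zr\bar\chi\sum_i\beta_{j(i)}\eta_i,\qquad F_W=3(\chi-1)x+e_n\,r\sum_iW_{j(i)}\eta_i(4\chi+\iota_i\zeta).$$

The free coefficients are $(W_1,\dots,W_{d_0})$, in the ball of radius $\sqrt{d_0}$, and the signs $\beta_{d_0+1},\dots,\beta_J$. We fix $\beta_0=W_0=0$ and set all other coefficients to one. There are $2^{J-d_0}$ certificates, each satisfying $\frac78r^2\le V_\beta\le\frac98r^2$. Write $\gamma_j=\beta_jW_j$.

### C.2 Verification of the assumptions

**Lemma 4 (Admissibility).** *Every problem satisfies Assumptions 1–5 with coverage $\nu$. The pair with $\gamma_j=\sigma_j$ for all $j$ has loss $\nu\mu_0$.*

*Proof.* Assumptions 1 and 2 follow from the definitions. Write $u=rv$, with $|v|\le1$. Each cone $\mathcal S_i$ is invariant under every input. On it, with $j=j(i)$,

$$\dot r/r=-3+3\Upsilon+\tfrac12\iota_iZ_j-\chi v,\qquad\dot\varphi=\chi v.\tag{4}$$

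The profiles $\chi,\omega,\zeta$ have disjoint supports, so $\dot r\le0$. This gives Assumption 3. The shell $4\le r\le5$ is crossed in time at most $\frac12\log\frac54<\frac18$. After that crossing, the angle is constant.

On $\mathcal S_i$, we have $V_\beta=r^2$ and $\nabla V_\beta=2x+r\bar\chi\beta_je_n$. Consequently,

$$\frac{\nabla V_\beta^\top F_W}{r^2}=-6+\chi(6+4\gamma_j)+\iota_i\gamma_j\zeta,\qquad\frac{\nabla V_\beta^\top gu}{r^2}=-2\chi v.$$

At every point of $\mathcal S_i$ where $\Upsilon=0$, this and (4) give

$$q_E\le-3,\qquad s_h=\big[-\chi(6+4\gamma_j)+\iota_i(Z_j-\gamma_j\zeta)\big]_+.\tag{5}$$

The expert uses $v=-\tau_i/2$ and leaves the shell at angle $\varphi_{\tau_i}$. Hence $\Upsilon=0$ along its entire path, which proves Assumption 5. It also has $\dot r\le-2r$, so it passes both radii $r_\pm$ before time $\frac12\log5<T_0$.

For a given pair, call cell $j$ *wrong* if $j=0$ or $|\gamma_j-\sigma_j|>1/2$. Consider an informative episode of a wrong cell. By (5), the larger warning at $r_\pm$ is $1$ when $j=0$ and $|\gamma_j-\sigma_j|$ otherwise. The episode therefore has loss one, and

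$$L_h\ge\nu\sum_{j\text{ wrong}}\mu_j.\tag{6}$$

If $\gamma=\sigma$, equation (5) gives zero loss to all episodes except the informative ones of cell $0$. That pair has loss $\nu\mu_0$.

Now deploy $\pi_h$ in a cell that is not wrong. In the shell, (1) minimizes $v^2/2+2[A-2\chi v]_+^2$ over $|v|\le1$, where $A=-4+\chi(6+4\gamma_j)$. Its solution is

$$v=\min\left\{1,\frac{8\chi[A]_+}{1+16\chi^2}\right\}.$$

If $\sigma_j=-1$, then $0\le6+4\gamma_j\le4$. Thus $v=0$, and the exit angle is zero.

If $\sigma_j=1$, then $6+4\gamma_j\ge8$. Thus $v\ge0$ everywhere, and $v=1$ wherever $\chi=1$. By (4), the exit angle lies in $[\varphi_0,1/8]$.

In both cases $\Gamma_{\sigma_j}=1$ at the exit angle, so $\Upsilon=0$ along the deployed path. Equation (5) gives $s_h\le1/2=b$ throughout, so the deployed score is zero. The expectation in Assumption 4 is therefore at most $\sum_{j\text{ wrong}}\mu_j$. Together with (6), this proves coverage. ∎

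### C.3 Arbitrary controllers

Call label $i$ *hidden* if it was not sampled and, in addition, either $j(i)=0$ or no informative label of cell $j(i)$ was sampled.

**Lemma 5 (Trapping).** *Let $\mu>0$, and let $\mathcal E$ be an event determined by the sampled initial states. Suppose that, given $\mathcal E$, every label of positive mass is hidden with probability at least $1/2$. Then every unrestricted learner has a problem on which*

$$\mathbb P\{\operatorname{err}>\mu/8\}\ge\mathbb P(\mathcal E)/7.$$

*Proof.* Draw all $\sigma_j$, $j\ge1$, and all $\tau_i$ independently and uniformly. Since $\Upsilon=0$ on expert paths, the complete episode of label $i$ is determined by $\tau_i$ and, if $i$ is informative, by $\sigma_{j(i)}$. Condition on the data and on the seeds of the learner and the controller. For a hidden label, $\tau_i$ remains uniform, and so does $\sigma_{j(i)}$ when $j(i)\ge1$.

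All plants coincide on $\{r\ge4\}$. By causality, the exit angle of the deployment from $\xi_i$ is therefore fixed by the conditioning. At most one of the four gate functions is nonzero at that angle. With conditional probability at least $1/2$, that function is neither $\Gamma_{\sigma_{j(i)}}$ nor $\Gamma'_{\tau_i}$.

In that event, or if all four functions vanish, the motion for $2\le r\le4$ is $\dot r=-3(1-\omega(r))r$, whatever the input. Radius $3$ is an equilibrium, so $r(t)>3$ forever. Every permitted certificate then fails, because

$$e^{T_0}\widehat V(x(T_0))\ge27\kappa\alpha'>25\kappa\alpha'\ge\widehat V(\xi_i).$$

Let $X$ be the deployment probability of $\|x(T_0)\|>3$. We have $X\le\min\{\operatorname{err},\mu\}$ and $\mathbb E[X\mid\mathcal E]\ge\mu/4$. Hence

$$\frac\mu4\le\frac\mu8+\frac{7\mu}8\,\mathbb P\{X>\mu/8\mid\mathcal E\}.$$

This proves the claimed bound on average over problems, and hence for at least one problem. ∎

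### C.4 Choice of parameters

**Affine classes.** Take $d_0=\min\{p,\lfloor\Lambda^2/256\rfloor\}$ and $J=d_0+\lfloor\log_2K\rfloor$. Give any unused coefficients zero features. On each cone, $d_h$ depends on at most one coefficient of $W$, with slope at most $4$ in absolute value. The normalized radius is therefore at most $16\sqrt{d_0}\le\Lambda$.

**Parametric classes.** Take $k=\lfloor\log_2(B/64)\rfloor\ge1$ and $J=d_0=qk$. The unit ball of $\mathbb R^q$ contains $2^{qk}$ points at mutual distances at least $2^{-k}$. Map them bijectively to $\{\pm1\}^J$. Extend each coordinate as a $2^{k+1}$-Lipschitz function, and clip it to $[-1,1]$.

This defines a subclass $W(\vartheta)$ containing every comparator of Lemma 4. Its root loss is $16\cdot2^{k+1}$-Lipschitz, so its sensitivity is at most $64\cdot2^k\le B$.

In both cases, $c\,\mathfrak d\le J\le2\mathfrak d$.

**Masses.** Let $M=\lceil4N\max_j\mu_j\rceil$, so that any fixed label is sampled with probability at most $1/4$. Consider three choices, with all unspecified masses equal to zero.

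1. Let $\mu=\min\{1,J/(4\nu N)\}$ and $\mu_j=\mu/J$ for $j\ge1$. An informative label of a given cell is sampled with probability at most $1/4$. Lemma 5 applies with the sure event.

2. If $\ell>0$, let $\mu=\mu_0=\min\{1,\ell/\nu\}$. Lemma 5 again applies with the sure event.

3. Let $\mu=\mu_1=\min\{1/2,\log(1/(8\delta))/(2\nu N)\}$. Let $\mathcal E$ be the event that no informative label is sampled. Then $\mathbb P(\mathcal E)=(1-\nu\mu)^N\ge e^{-2\nu\mu N}\ge8\delta$. Given $\mathcal E$, each plain label has probability $(1-\nu)\mu/[M(1-\nu\mu)]\le\mu/M$ per episode. Lemma 5 applies.

In each case the comparator loss is at most $\ell$, and the risk exceeds $\mu/8$ with probability greater than $\delta$. Since $\log(1/(8\delta))\ge\frac14\log(1/\delta)$, the largest of these values of $\mu$ is at least $c\,\epsilon_N$. We use that choice.

**Regularity.** We have $M\le5\mathcal C/\nu$, so there are at most $c\,\mathcal C^2/\nu$ labels. The radius-$1/2$ ball of $\mathbb R^{n-3}$ contains $2^{n-3}$ points at mutual distances at least $1/4$. Thus $\varepsilon=1/8$ is available when $n\ge c'\log(\mathcal C/\nu)$.

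The $\eta_i$ have disjoint supports, and all profiles are fixed. The asserted Lipschitz constants are then universal before time rescaling. ∎

## D PROOF OF THEOREM 3

**The learner.** Let $\mathcal G_S$ contain the drifts in $\mathcal G$ that agree with all records. Let $\operatorname{err}^f$ denote risk when the drift is $f$. Let $\Pi$ contain the admissible static feedbacks $\pi$ for which $g\pi$ is $2L_0$-Lipschitz. It contains $u_E$, since $gu_E=F_E-f_\star$.

Choose $(\widehat V,\widehat\pi)\in\mathcal V\times\Pi$ within $1/N$ of minimizing

$$\sup_{f\in\mathcal G_S}\operatorname{err}^f(V,\pi),$$

and report the attained value as $Q_N$. This value is determined by the data and $D$. The report is always sound, because $f_\star\in\mathcal G_S$. It remains to bound the objective at $(V_\star,u_E)$.

Say that $f$ *fits* an episode if $\|f(x_j)-f_\star(x_j)\|\le2\varepsilon_0\|x_j\|$ at all its records.

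**Lemma 6 (Transfer along a fitted episode).** *For sufficiently small $\varepsilon_0$ and almost every episode, the following holds for every $f\in\mathcal G$ that fits it. From the episode's initial state, $(V_\star,u_E)$ has no violation under drift $f$.*

*Proof.* The case $\xi=0$ is trivial. Otherwise the true expert path satisfies $e^{-L_0T}\|\xi\|\le\|x(t)\|\le e^{L_0T}\|\xi\|$. For each $t$, choose a record $x_j$ of the net within time $\varepsilon_0$. Then

$$\|x(t)-x_j\|\le L_0e^{L_0T}\varepsilon_0\|\xi\|,\qquad\|(f-f_\star)(x(t))\|\le(2+2L_0^2)e^{L_0T}\varepsilon_0\|\xi\|.$$

The field $\widetilde F=F_E+f-f_\star$ is $3L_0$-Lipschitz. Let $\widetilde x$ be its trajectory from $\xi$. Until it leaves $\Omega$, Grönwall's inequality gives $\|\widetilde x(t)-x_j\|\le A_1\varepsilon_0\|\xi\|$, where $A_1$ depends only on $L_0$ and $T$. Requiring $A_1\varepsilon_0<1-R'/R$ excludes an exit.

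Put $\mathcal R=\nabla V_\star^\top\widetilde F+\lambda V_\star$. On the ball of radius $\varrho$, this function is $(6L_0^2+\lambda L_0)\varrho$-Lipschitz. If $\varepsilon_0\le m/(4L_0)$, Assumption 5 gives $\mathcal R(x_j)\le-\frac m2\|x_j\|^2$. Both $x_j$ and $\widetilde x(t)$ have norm at most $(e^{L_0T}+1)\|\xi\|$. Therefore

$$\mathcal R(\widetilde x(t))\le\Big[-\tfrac m2e^{-2L_0T}+(6L_0^2+\lambda L_0)(e^{L_0T}+1)A_1\varepsilon_0\Big]\|\xi\|^2.$$

The right side is negative for sufficiently small $\varepsilon_0$. ∎

It now suffices to show that, with probability at least $1-\delta$, every $f\in\mathcal G_S$ fails to fit a fresh episode with probability at most $2(p+\log(1/\delta))/N$.

**Affine drift classes.** Write the members of $\mathcal G$ as $f_\star+\Psi(\cdot)W$, with $W\in\mathbb R^p$. Associate with an episode the span of the rows of $\Psi(x_j)$ over its records.

Let $A_I$ be the set of episodes whose span is not contained in the sum of the spans of the training episodes in $I$. At most $p$ training episodes generate the full sum, so Lemma 2 applies with $s=\log(1/\delta)$. On an episode outside $A_{[N]}$, every $f\in\mathcal G_S$ equals $f_\star$ at all records. This gives the required bound.

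**Classes with a finite cover.** Pick a representative $f'\in\mathcal G$ from each covering set that meets $\mathcal G$. Call an episode bad for $f'$ if $\|f'(x_j)-f_\star(x_j)\|>\varepsilon_0\|x_j\|$ at some record.

By a union bound, with probability at least $1-\delta$, every representative with no bad training episode has bad-episode probability at most $(p+\log(1/\delta))/N$. The representative of any $f\in\mathcal G_S$ has no bad training episode. Moreover, $f$ fits every episode that is not bad for its representative. This completes the upper bound.

**Lower bound.** Use the construction of Appendix C with only $p$ plain labels, all in cell $0$, each of mass $\mu/p$. Take $V_\star=r^2$ and any sufficiently fine logging grid. Since $\Gamma'_\tau=(2-\tau)\Gamma'_1+(\tau-1)\Gamma'_2$, the $2^p$ possible drifts lie in a $p$-dimensional affine space. They also form their own cover of size at most $e^p$.

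The proof of Lemma 5 applies unchanged. First take $\mu=\min\{1,p/(2N)\}$ with the sure event. Then take $\mu=\min\{1/2,\log(1/(8\delta))/(2N)\}$ with the event that every episode starts at the origin, which has probability at least $8\delta$. The larger choice of $\mu$ gives the claimed bound. ∎
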